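# A Short Proof of Local Information Privacy for the Bounded Laplacian Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the theorem of Seif, Tandon and Li that calibrates the bounded Laplacian mechanism to local information privacy through the smallest prior probability of the data. As in their work, the input takes finitely many values in the output interval, and the sensitivity is the length of that interval. We give a self-contained proof consisting of one reflection of the interval, the triangle inequality, and one application of Jensen's inequality. It evaluates no integral, takes no derivative, and obtains both sides of the privacy constraint at once.**

## I. Introduction

Local differential privacy (LDP) [1] limits how well an untrusted aggregator can distinguish any two inputs of a user, whatever their prior probabilities. Information privacy [2] and its local version (LIP) [3] instead limit the ratio of posterior to prior, so the noise may depend on the prior. Seif, Tandon and Li [4] exploited this for the *bounded* Laplacian mechanism, in which Laplacian noise is conditioned on the output lying in an interval $[l,u]$. Their main theorem gives a noise parameter, depending on the smallest prior probability $P_{\min}$, that guarantees $\epsilon$-LIP when the sensitivity is $u-l$.

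The difficulty is that the normalization constant depends on the input. Bounding it separately, as in the standard analysis of the exponential mechanism [5], loses a factor of two in the privacy level. To avoid this loss, [4] uses a lemma of Holohan *et al.* [6], which is proved by computing the constant and determining the signs of two partial derivatives. Croft *et al.* [7] treat more general output ranges, also through explicit formulas for the constant.

The remainder of the proof in [4] converts a likelihood-ratio bound into LIP. This conversion is known for general mechanisms: $\gamma$-LDP implies $\log(P_{\min}+(1-P_{\min})e^{\gamma})$-LIP [8] (see also [9], [10] for one-sided versions and a comparison). The shortest earlier route that we know of therefore combines [6] with [8], and it still needs the calculus of [6].

**Contributions:** 1) We replace the analysis of the normalization constant by one pointwise inequality, which pairs each point of $[l,u]$ with its mirror image. The resulting bound is due to [6], but we have not seen this proof of it elsewhere. 2) We write the conversion of [4], [8] as a single application of Jensen's inequality to $\max\{s,1/s\}$. Together, these steps prove the theorem of [4] in full, without using any cited result. The contribution is the proof, and we claim no new privacy guarantee.

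## II. Privacy Definitions and Properties

A user holds $X\in\mathcal D$, where $\mathcal D\subset\mathbb R$ is finite with at least two elements, and releases $Y$. The prior $P_X$ is positive on $\mathcal D$, and $P_{\min}=\min_{x\in\mathcal D}P_X(x)$. For a measurable set $\mathcal S$ of outputs, write

$$Q_x=\Pr(Y\in\mathcal S\mid X=x),\qquad Q=\Pr(Y\in\mathcal S)=\sum_{x'\in\mathcal D}P_X(x')\,Q_{x'}. \tag{1}$$

### A. Context-free privacy notion

*Definition 1:* (LDP [1]). A mechanism is $\epsilon$-LDP if $Q_{x'}\le e^{\epsilon}Q_x$ for all $x,x'\in\mathcal D$ and all $\mathcal S$.

### B. Context-aware privacy notion

*Definition 2:* (LIP [3]). A mechanism is $\epsilon$-LIP if, for all $x\in\mathcal D$ and all $\mathcal S$ with $Q>0$,

$$e^{-\epsilon}\le\frac{\Pr(X=x,\,Y\in\mathcal S)}{P_X(x)\Pr(Y\in\mathcal S)}=\frac{Q_x}{Q}\le e^{\epsilon}. \tag{2}$$

*Remark 1:* Let $\varphi(s)=\max\{s,1/s\}$ for $s>0$. The two inequalities in (2) say exactly that $\varphi(Q/Q_x)\le e^{\epsilon}$. The function $\varphi$ is convex, being the maximum of two convex functions, and $\varphi(1)=1$.

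## III. Preliminaries on the Bounded Laplacian Mechanism

Fix an interval $[l,u]\supseteq\mathcal D$. As in [4, Remark 5], the sensitivity is $\Delta X=u-l$.

*Definition 3:* (Bounded Laplacian mechanism [6]). For a noise parameter $b>0$ and an input $x$, the mechanism $\mathcal M_B$ draws $Y\in[l,u]$ from the density

$$f(y|x)=\frac{e^{-|y-x|/b}}{\int_l^u e^{-|t-x|/b}\,dt}. \tag{3}$$

We allow $b=\infty$, meaning $1/b=0$, in which case $Y$ is uniform on $[l,u]$.

*Lemma 1:* For all $x,x',y\in[l,u]$, we have $f(y|x')\le e^{\Delta X/b}f(y|x)$.

*Proof:* Translate so that $[l,u]=[-a,a]$, with $\Delta X=2a$. For every $t\in[-a,a]$, the triangle inequality applied to each bracket gives

$$\big(|y-x|-|t-x|\big)+\big(|t+x'|-|y-x'|\big)\le|y-t|+|y+t|=2\max\{|y|,|t|\}\le\Delta X. \tag{4}$$

Hence

$$\frac1{f(y|x)}=\int_{-a}^{a}e^{(|y-x|-|t-x|)/b}\,dt\;\le\;e^{\Delta X/b}\int_{-a}^{a}e^{(|y-x'|-|t+x'|)/b}\,dt=\frac{e^{\Delta X/b}}{f(y|x')},$$

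where the last equality is the substitution $t\mapsto-t$. ∎

*Remark 2:* Without the reflection, the bound in (4) would be $2|y-t|$, which can reach $2\Delta X$. The reflection saves the factor of two, because the distances from $y$ to a point and to its mirror image add up to at most the length of the interval.

## IV. Main Results and Discussions

The following statement contains Theorem 1 of [4], which is the case $b=b_{\rm LIP}$.

*Theorem 1:* Let $\mathcal D\subseteq[l,u]$, $\Delta X=u-l$ and $\epsilon\ge0$. Then $\mathcal M_B$ is $\epsilon$-LIP whenever

$$P_{\min}+(1-P_{\min})\,e^{\Delta X/b}\le e^{\epsilon}. \tag{5}$$

In particular, it is $\epsilon$-LIP for

$$b_{\rm LIP}=\begin{cases}\dfrac{\Delta X}{\log\left(\frac{e^{\epsilon}-P_{\min}}{1-P_{\min}}\right)}, & \epsilon<\log\frac1{P_{\min}},\\[3ex] \dfrac{\Delta X}{\epsilon}, & \text{otherwise},\end{cases} \tag{6}$$

where $b_{\rm LIP}=\infty$ if $\epsilon=0$.

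The proof, which adds one chain of inequalities to Lemma 1, is in the Appendix. The remarks below are not needed for it.

*Remark 3:* (Comparison of proofs). Lemma 1 replaces the closed form of the normalization constant and the two derivative computations of [6]. The Appendix replaces the rest of the argument in [4]: two separate chains of estimates, two further derivatives, and a comparison of two candidate noise parameters. That comparison is the source of the threshold $\log(1/P_{\min})$. By (5), the first expression in (6) is valid for every $\epsilon\ge0$, as also follows from [6] and [8].

*Remark 4:* (Tightness). Condition (5) cannot be weakened using only $\Delta X$ and $P_{\min}$. Take $\mathcal D=\{l,u\}$ with $P_X(u)=P_{\min}\le1/2$. By symmetry the two inputs have the same normalization constant, so $f(l|l)/f(l|u)=e^{\Delta X/b}$. For $\mathcal S=[l,l+\eta]$ and $\eta\downarrow0$, the ratio $Q/Q_u$ therefore tends to the left side of (5).

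*Remark 5:* (Discrete outputs). The only property of $dt$ used in Lemma 1 is its invariance under reflection. Theorem 1 thus holds, with the same proof and sums in place of integrals, when the output is restricted to a nonempty finite subset of $[l,u]$ that is symmetric about the midpoint.

## V. Conclusion

We gave a short proof of the context-aware calibration of the bounded Laplacian mechanism, in its original setting where the sensitivity is the length of the output interval. A reflection controls the input-dependent normalization, and convexity then gives both LIP inequalities together. It would be interesting to know whether a similar pairing helps with the input-dependent noise parameters proposed as future work in [4].

## Appendix

*Proof of Theorem 1:* Put $r=e^{\Delta X/b}\ge1$, and fix $x\in\mathcal D$ and $\mathcal S$ with $Q>0$. Integrating Lemma 1 over $\mathcal S$ shows that the numbers $Q_{x'}$, $x'\in\mathcal D$, are within a factor $r$ of one another. They are therefore all positive, and $\varphi(Q_{x'}/Q_x)\le r$. Then

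$$\varphi\!\left(\frac{Q}{Q_x}\right)\overset{(a)}{\le}\sum_{x'}P_X(x')\,\varphi\!\left(\frac{Q_{x'}}{Q_x}\right)\overset{(b)}{\le}r-(r-1)P_X(x)\le P_{\min}+(1-P_{\min})\,r,$$

where (a) is Jensen's inequality applied to (1), and (b) holds because $\varphi$ equals $1$ in the term $x'=x$ and is at most $r$ in the others. By Remark 1, condition (5) implies $\epsilon$-LIP.

Finally, $b_{\rm LIP}$ satisfies (5). The first expression in (6) gives equality. The second gives $r=e^{\epsilon}$, and $P_{\min}+(1-P_{\min})r\le r$. ∎
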